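\documentclass[10pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newcommand{\vv}[1]{\boldsymbol{\mathbf{#1}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\uv}{\underline{v}}
\newcommand{\bv}{\bar{v}}
\newcommand{\unq}{\underline{q}}
\newcommand{\barq}{\bar{q}}
\newcommand{\eps}{\varepsilon}
\newcommand{\algoname}{\textsc{OptDist-VC}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\allowdisplaybreaks

\begin{document}

\title{A Two-Thirds Power Law for Optimal Voltage Control with Self-Declared Costs in Linearized Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Optimal distributed voltage controllers minimize costs that the reactive power providers declare themselves. We bound what is lost when the declarations are strategic. The setting is the steady state of a linearized network with hard voltage and capacity limits. Each provider owns one inverter and is paid its nodal price. True and declared costs are smooth, strongly convex and flat at zero, with condition number at most $\kappa$. Let $\eps$ be the largest voltage change one inverter can cause, and let $D\ge\eps$ bound the uncontrolled undervoltage. We prove three results. (i) A Nash equilibrium whose voltages stay $3\eps$ below the upper limits costs no more than the true optimum with the lower limits raised by $41\kappa\eps^{2/3}D^{1/3}$. This holds for every network size, topology and number of binding limits. (ii) If both limits may bind, a two-thirds power bound holds on radial networks with a feasibility margin and no loss term, with the total line reactance in place of the distance to the substation. (iii) For $\kappa=2$ both bounds are attained up to constant factors, and the first can fail when both limits bind.
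\end{abstract}

\section*{Nomenclature}
\subsection{Parameters}
\begin{IEEEdescription}[\IEEEusemathlabelsep\IEEEsetlabelwidth{$\mu_i,l_i,\kappa,d$}]
\item[$X,Y$] Voltage sensitivity matrix and its inverse.
\item[$\vv{v}^{par}$] Voltage profile without control.
\item[$\uv_i,\bv_i$] Voltage limits at bus $i$.
\item[$\unq_i,\barq_i,c_i$] Capacity limits at bus $i$, and $c_i=\max(\barq_i,-\unq_i)$.
\item[$\mu_i,l_i,\kappa,d$] Curvature bounds, their largest ratio, and the weight of the loss term.
\item[$\eps$] Largest voltage effect of one inverter, $\max_{i,j}[X]_{ji}c_i$.
\item[$D$] The larger of $\eps$ and $\max_i(\uv_i-v_i^{par})$.
\item[$L,E$] Total length of the lines, and $E=L\max_i c_i$.
\end{IEEEdescription}
\subsection{Variables and Functions}
\begin{IEEEdescription}[\IEEEusemathlabelsep\IEEEsetlabelwidth{$\mu_i,l_i,\kappa,d$}]
\item[$f_i,g_i$] True and declared cost of provider $i$.
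\item[$\vv{q},\vv{\pi},\vv{\lambda}$] Injections, nodal prices, and signed voltage multipliers.
\item[$J,J^*(\delta)$] True total cost, and its optimum with the lower limits raised by $\delta$.
\item[$\gamma_i,\Gamma$] Gain of provider $i$ from switching to its true cost, and the sum of these gains.
\end{IEEEdescription}
\subsection{Notations}
\begin{IEEEdescription}[\IEEEusemathlabelsep\IEEEsetlabelwidth{$\mu_i,l_i,\kappa,d$}]
\item[$\vv{1},\vv{e}_i$] All-ones vector and $i$th unit vector.
\item[$\le$] Entrywise inequality for vectors and matrices.
\end{IEEEdescription}

\section{Introduction}
Inverters can keep the voltages of a distribution feeder within limits by exchanging messages with their neighbors \cite{bccz,ortmann}. Qu and Li \cite{quli} showed that they can also minimize cost while doing so. Their controller, \algoname, respects the inverter capacities at every step and converges to the cheapest dispatch that meets the voltage limits. A central motivation of that work is that each provider may choose its own cost function. Later controllers keep provider-specific costs, and add tolerance to delays \cite{mql} or faster tracking \cite{zhan}.

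These guarantees concern the costs that are declared. The scalar that a bus transmits under \algoname\ is, in steady state, the nodal price of reactive power, and proposed distribution markets pay providers at prices of this kind \cite{potter}. A provider paid in this way can raise its price by overstating its cost. Whether the controller still minimizes anything meaningful then depends on competition, and reactive power is known for local market power because it does not travel far \cite{ferc}. Under hard voltage limits, every bus has its own price and at most one seller, the demand is inelastic, and nearby rivals may be saturated. It is not clear that the loss vanishes even when every inverter is small.

The existing theory does not settle this. The closest work in voltage control is \cite{liu}, which bounds the effect of anticipating behavior on a local controller. That bound is for quadratic costs, with neither hard voltage limits nor capacity limits. Ref.~\cite{nodal} studies a nodal pricing game in which voltage enters as a cost, and \cite{jiang} designs voltage incentives through a bilevel game. Efficiency bounds for supply function bidding treat one balance constraint \cite{jt,lcd,xll}, or are expressed through the competition at each node of a transmission network \cite{linbitar}. Large-market theorems \cite{rsw,feldman,coletao} rely on many traders per good and on randomness in the market. Here the number of prices grows with the number of sellers, and the loads are arbitrary.

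\textit{Our Contribution:} We determine the worst-case order of the loss in the linearized model, for providers with one inverter each and costs of bounded curvature. When voltages stay away from one of the two limits, strategic declarations cost no more than tightening the other limit by $O(\kappa\eps^{2/3}D^{1/3})$ (Theorem~\ref{thm:one}). The network enters only through $\eps$ and $D$. When both limits may bind on a radial network with a feasibility margin and no loss term, the same exponent holds with $E$ in place of $\eps$ (Theorem~\ref{thm:two}). Both exponents are sharp, and $E$ cannot be replaced by $\eps$ (Theorem~\ref{thm:lower}). The controller needs no modification.

The main tool is the matrix $Y=X^{-1}$. Ref.~\cite{quli} uses its sparsity to make the controller local. We use its sign pattern to show that providers who withhold output are, on average, good substitutes for one another.

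Several ideas come from elsewhere. Comparing an equilibrium with the optimum of a harder instance follows \cite{rt}. Proving one inequality for all strategy profiles, so that it can be averaged, follows \cite{rough}. Our examples use the known incentive to withhold output so that a constraint stays binding \cite{bbs}. Finally, Groves payments \cite{groves} would make truthfulness a dominant strategy, but they depend on the costs of all other providers. We study the price that the controller already computes.

\section{Preliminaries: Power Flow Model and Problem Formulation}
\subsection{Linearized branch flow model}
Consider a radial network with substation $0$, buses $1,\dots,n$ and line reactances $x_{ij}>0$. We call $2x_{ij}$ the \emph{length} of the line $(i,j)$. In the linearized model \cite{baranwu,quli}, the squared voltage magnitudes are
\[
\vv{v}(\vv{q})=X\vv{q}+\vv{v}^{par},
\]
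where $[X]_{ij}$ is the length shared by the paths from $0$ to $i$ and from $0$ to $j$. The inverse $Y$ is the network Laplacian with weights $1/(2x_{ij})$, without the row and column of the substation. In particular,
\begin{equation}\label{eq:sign}
Y=Y^T\succ0,\qquad [Y]_{ij}\le0\ \ (i\ne j),\qquad Y\vv{1}\ge0 .
\end{equation}

\begin{proposition}\label{prop:max}
Let $M\ge0$ be diagonal and $G=(Y+M)^{-1}$. Then $0\le G\le X$ and $GM\vv{1}\le\vv{1}$.
\end{proposition}
\begin{proof}
A symmetric positive definite matrix with nonpositive off-diagonal entries has a nonnegative inverse \cite[Ch.~6]{bp}. Hence $G,X\ge0$. It follows that $X-G=XMG\ge0$ and $\vv{1}-GM\vv{1}=GY\vv{1}\ge0$.
\end{proof}

\subsection{Problem formulation}
Bus $i$ has a capacity interval $[\unq_i,\barq_i]$ containing $0$. If $c_i>0$, it hosts a provider with true cost $f_i$, who declares a cost $g_i$, called its \emph{bid}. There is at least one provider, so $\eps>0$. Given the bids, the controller of \cite{quli} solves
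\begin{equation}\label{eq:opt}
\min_{\vv{q}}\ \sum_i g_i(q_i)+\frac d2\vv{q}^TX\vv{q}
\quad\text{s.t.}\quad \uv_i\le v_i(\vv{q})\le\bv_i,\quad \unq_i\le q_i\le\barq_i\quad\forall i,
\end{equation}
where $d\ge0$. The true cost of a dispatch is $J(\vv{q})=\sum_if_i(q_i)+\frac d2\vv{q}^TX\vv{q}$. Let $J^*(\delta)$ be the minimum of $J$ under the constraints of \eqref{eq:opt} with every $\uv_i$ raised by $\delta$, or $+\infty$ if these are infeasible. Write $J^*=J^*(0)$.

\begin{assumption}\label{ass}
(i) Problem \eqref{eq:opt} is feasible. (ii) For each provider there are $0<\mu_i\le l_i$ such that its true cost and all its permitted bids are $\mu_i$-strongly convex and $l_i$-smooth, with value and derivative zero at $0$. The true cost is a permitted bid. We set $\kappa=\max_il_i/\mu_i$.
\end{assumption}

Assumption~\ref{ass} is in force throughout. It imposes the curvature condition of \cite{quli} on each provider separately, and it covers the quadratic opportunity cost proposed there. Some restriction on bids is customary, since unrestricted supply functions admit a wide range of equilibria \cite{km}.

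\textit{Steady State.} An \emph{outcome} of the bids is a KKT triple $(\vv{q},\vv{\pi},\vv{\lambda})$ of \eqref{eq:opt}, that is:
\begin{itemize}
\item[(O1)] each $q_i$ maximizes $\pi_iy-g_i(y)$ over $y\in[\unq_i,\barq_i]$;
\item[(O2)] $Y\vv{\pi}=\vv{\lambda}-d\vv{q}$;
\item[(O3)] $\vv{v}(\vv{q})$ is within the limits, $\lambda_i>0$ only if $v_i=\uv_i$, and $\lambda_i<0$ only if $v_i=\bv_i$.
\end{itemize}
An outcome exists because the constraints are linear and feasible. Every fixed point of \algoname\ gives an outcome: $\pi_i$ is the message of bus $i$, and $\lambda_i$ is its lower multiplier minus its upper multiplier. Our results therefore apply to that controller and to any other that solves \eqref{eq:opt}.

\textit{The Bidding Game.} Provider $i$ earns $\pi_iq_i-f_i(q_i)$. The bids form a \emph{Nash equilibrium} if no provider can earn more by changing its own bid. If the prices are not unique, any rule may select among them.

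Fix any bids and an outcome. Let $\gamma_i$ be the change in the earnings of provider $i$ when it alone switches its bid to $f_i$, and let $\Gamma=\sum_i\gamma_i$. Any outcome of the new bids may be used here, with one convention: if the old outcome is still an outcome, we keep it, so that $\gamma_i=0$. At a Nash equilibrium, $\Gamma\le0$ for every selection rule.

Of the four requirements in \cite{quli}, those on information, voltage and capacity hold whatever is declared. Optimality does not, so we ask for the following.

\vspace{4pt}
\noindent\textbf{Requirement 5: Efficiency under self-declared costs.} If $\Gamma\le0$ and every inverter is small, then $J(\vv{q})$ shall be close to $J^*$.

\section{Efficiency under Self-Declared Costs}
We first treat undervoltage. Overvoltage follows by reversing all signs.

\begin{theorem}\label{thm:one}
Consider any permitted bids and any outcome that satisfies
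\begin{equation}\label{eq:head}
v_i(\vv{q})\le\bv_i-3\eps\quad\text{for all }i.
\end{equation}
Then
\[
J(\vv{q})\le J^*(\delta)+2\Gamma,\qquad \delta=41\,\kappa\,\eps^{2/3}D^{1/3}.
\]
In particular, $J(\vv{q})\le J^*(\delta)$ at every Nash equilibrium that satisfies \eqref{eq:head}.
\end{theorem}

Any number of lower limits may bind, any number of inverters may be saturated, and the costs of different providers may differ by any factor. The proof uses only \eqref{eq:sign}, so it also covers meshed models with that property.

We say that a dispatch $\vv{y}$ has \emph{margin} $\delta_0$ if it meets the capacity limits and $\uv_i+\delta_0\le v_i(\vv{y})\le\bv_i-\delta_0$ for all $i$. Mixing $\vv{y}$ with the optimum gives
\begin{equation}\label{eq:mix}
J^*(\delta)\le J^*+\frac{\delta}{\delta_0}\big(J(\vv{y})-J^*\big)\qquad(0\le\delta\le\delta_0).
\end{equation}
Thus, for fixed $\kappa$, $D$ and $\delta_0$, the equilibrium loss is an $O(\eps^{2/3})$ fraction of the cost of providing that margin.

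The next result allows both limits to bind.

\begin{theorem}\label{thm:two}
Let the network be radial and $d=0$. Suppose that $l_ic_i=\bar p$ for every provider, and set $F=\frac12\bar p\sum_ic_i$. Suppose also that some dispatch has margin $\delta_0\ge E$. Then every outcome of any permitted bids satisfies
\[
J(\vv{q})\le J^*+196\,\kappa\,(E/\delta_0)^{2/3}F+2\Gamma .
\]
\end{theorem}

Here $\bar p$ is a common cap on marginal costs, and $F$ bounds the cost of any dispatch. The condition $l_ic_i=\bar p$ can always be met by enlarging some $l_i$, which may increase $\kappa$. For equal capacities, $\eps$ is the capacity times the largest distance to the substation, while $E$ is the capacity times the total length. The two agree on a line and can differ greatly on a branched feeder.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c_0>0$ with the following property. Each statement below holds for a family of radial networks with $d=0$, $\kappa=2$, quadratic true costs, and a Nash equilibrium in quadratic bids.
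\begin{itemize}
\item[(a)] Condition \eqref{eq:head} holds, $\eps/D\to0$, $J(\vv{q})>J^*(c_0\eps^{2/3}D^{1/3})$, and $J(\vv{q})\ge\big(1+c_0(\eps/D)^{2/3}\big)J^*$.
\item[(b)] The hypotheses of Theorem~\ref{thm:two} hold, $E/\delta_0\to0$, and $J(\vv{q})-J^*\ge c_0(E/\delta_0)^{2/3}F$.
\item[(c)] The hypotheses of Theorem~\ref{thm:two} hold, $D=7\delta_0$, $\eps/\delta_0\to0$, and $J(\vv{q})-J^*\ge c_0F$.
\end{itemize}
\end{theorem}

By \eqref{eq:mix}, part (c) shows that Theorem~\ref{thm:one} is false without \eqref{eq:head}. When both limits bind, small inverters alone do not ensure efficiency. Table~\ref{tab} compares the results with related work.

\begin{table}[t]
\centering
\caption{Scope of related guarantees.}\label{tab}
\begin{tabular}{l|llll}
Work & Network constraints & Capacity limits & Strategic & Guarantee\\\hline
\cite{quli,mql} & Hard voltage limits & Yes & No & Optimum for declared costs\\
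\cite{liu} & Voltage penalty & Not in the bound & Yes & Gap in a penalized cost\\
\cite{xll} & One balance constraint & Yes & Yes & Equilibrium efficiency loss\\
This paper & Hard voltage limits & Yes & Yes & Sharp exponent $2/3$
\end{tabular}
\end{table}

\begin{remark}
Theorems~\ref{thm:one} and~\ref{thm:two} do not require an equilibrium, so they can be averaged. Suppose that the loads, topology, costs and bids vary arbitrarily over $T$ periods, with the hypotheses met in each period. If every provider has $\sum_t\gamma_i(t)\le o(T)$, the averaged bounds hold with $2\Gamma$ replaced by $o(1)$. In the same way, they hold in expectation without the term $2\Gamma$ whenever $\mathbb{E}\gamma_i\le0$ for all $i$. When outcomes are unique, this includes mixed, correlated and Bayesian equilibria. For fixed bids the outcome is unique for almost every feasible $\vv{v}^{par}$, because $-\vv{\lambda}$ is a subgradient of the optimal value, which is convex in $\vv{v}^{par}$.
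\end{remark}

\begin{remark}
We bound the true cost of the dispatch and not the payments. Providers are assumed to act separately and to leave capacities, measurements and messages untouched. We do not claim that a pure equilibrium always exists. The constants are not optimized.
\end{remark}

\section{Rationale Behind the Bounds}
This section reduces the upper bounds to a question about the network. The proofs are in the appendix.

\subsection{From lost efficiency to price impact}
Fix an outcome. Let $s_i$ maximize $\pi_iy-f_i(y)$ over the capacity interval, so that $s_i$ is what provider $i$ would supply as a price taker. Define
\[
\Delta_i=|s_i-q_i|,\qquad R_i=\big(\pi_is_i-f_i(s_i)\big)-\big(\pi_iq_i-f_i(q_i)\big),\qquad R=\sum_iR_i .
\]
The providers in $\mathcal H=\{i:|s_i|>|q_i|\}$ are said to \emph{withhold}. Provider $j$ is \emph{marginal} if $\pi_j=g_j'(q_j)$. Let $z_i$ be $\pi_i$ minus the price at bus $i$ after provider $i$ switches to $f_i$.

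\begin{lemma}\label{lem:regret}
The following statements hold.
\begin{itemize}
\item[(a)] Every $\vv{y}$ within the capacity limits satisfies $J(\vv{y})\ge J(\vv{q})-R+\vv{\lambda}^T(\vv{v}(\vv{y})-\vv{v}(\vv{q}))$.
\item[(b)] $R\le\Gamma+\sum_{i\in\mathcal H}s_iz_i$.
\item[(c)] $R_i\ge\mu_i\Delta_i^2/2$ for all providers. Each $i\in\mathcal H$ is marginal and satisfies $\mu_i|s_i|\le|\pi_i|\le l_i|q_i|$.
\end{itemize}
\end{lemma}

By (a) and (b), only the price impact of withholding providers matters. By (c), these providers are not saturated, so they can give way to one another. This is why saturation elsewhere does no harm.

\subsection{From price impact to a redispatch}
An \emph{$i$-outcome} is a triple that satisfies (O1)--(O3), except that no condition is placed on provider $i$ in (O1). Whatever provider $i$ bids, the result is an $i$-outcome of the other bids.

\begin{lemma}\label{lem:test}
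Let $(\vv{q},\vv{\pi},\vv{\lambda})$ and $(\vv{q}',\vv{\pi}',\vv{\lambda}')$ be $i$-outcomes of the same bids. Let $\vv{h}\in\R^n$ be such that every $j\ne i$ with $h_j\ne0$ is marginal in the first triple and has $q_j+h_j\in[\unq_j,\barq_j]$. Then
\begin{equation}\label{eq:test}
(\pi_i-\pi_i')(q_i+h_i-q_i')\le(\vv{\lambda}-\vv{\lambda}')^TX\vv{h}+\frac12\sum_{j\ne i}l_jh_j^2+\frac d2\vv{h}^TX\vv{h}.
\end{equation}
If $\vv{v}(\vv{q}+\vv{h})$ is within the voltage limits, then \eqref{eq:test} also holds with $\vv{\lambda}'$ replaced by $0$.
\end{lemma}

Taking $\vv{h}=0$ shows that a provider's price does not rise as its output grows:
\begin{equation}\label{eq:mono}
(\pi_i-\pi_i')(q_i-q_i')\le0 .
\end{equation}
Now let the second triple be the outcome after $i\in\mathcal H$ switches to $f_i$, and suppose $s_i>0$ and $z_i>0$. Truthful supply is nondecreasing in the price, so $q_i'\le s_i$. Hence
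\begin{equation}\label{eq:left}
h_i\ge2\Delta_i\quad\Longrightarrow\quad z_i\Delta_i\le(\pi_i-\pi_i')(q_i+h_i-q_i').
\end{equation}

It remains to find a redispatch $\vv{h}$ in which $i$ expands and other withholding providers contract. Spreading the contraction widely reduces the quadratic term in \eqref{eq:test}, while keeping it close to $i$ reduces the voltage term. For Theorem~\ref{thm:one}, we place a fictitious droop of slope $s_j/\tau$ at each $j\in\mathcal H$ and let the network choose $\vv{h}$. By Proposition~\ref{prop:max}, the voltage responses to all the injections $s_i$, $i\in\mathcal H$, then add up to at most $\tau$ at every bus. This removes the dependence on the size of the network.

\section{Case Study: Two Worst-Case Feeders}\label{sec:case}
The feeders of Theorem~\ref{thm:lower} share one layout. Let $k\ge32$ and $m$ be even. A hub is joined to the substation by a line of length $1$, and $m$ lateral buses are joined to the hub by lines of length $r$. Lateral $j$ serves a group of $n_j$ providers, each on its own leaf bus. Half of the groups have $n_j=k+1$ and half have $n_j=2k+1$. Let $N=\sum_jn_j=m(3k+2)/2$. Write $Q_j$ for the output of group $j$ and $Q$ for the total output in the network.

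We take $d=0$, $\mu_i=1/2$ and $l_i=1$. Every provider bids $y^2/2$. Its true cost is $(1-\beta)y^2/2$, where $1/\beta$ is the number of other providers in its group. Voltage limits not listed below are placed at least $N$ away from every attainable voltage. Rescaling all lengths puts the voltages on any desired scale.

\subsection{A feeder with one binding side}
Take $m=k^2$, give every line length $1$, and let the capacities be $[-2,2]$. The laterals have lower limits
\begin{equation}\label{eq:feedA}
Q+Q_j\ge N+n_j .
\end{equation}
Every provider supplies $1$ at price $1$.

This feeder explains the exponent. While its lateral's limit binds, a provider competes only with its own group, which supports a markup of order $1/k$. Unequal markups waste a fraction of order $1/k^2$ of the cost. A provider could expand into the feeder-wide market, but it would then lose the price premium of its lateral, which has order $k\eps/D$. It stays put when this premium is at least of order $1/k^2$. The worst case is therefore $k^3\approx D/\eps$.

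\subsection{A feeder with two binding sides}
Take $m\ge k^2$, $r=1/k^2$ and capacities $[-5,5]$. Add a remote bus, joined to the hub by a line of length $1$, which serves a further group of $N$ providers with output $Q_0$. The lines to all the leaves have total length $1$. The limits are
\begin{equation}\label{eq:feedB}
Q+Q_0\ge7N,\qquad Q+rQ_j\le4N+rn_j\quad(1\le j\le m).
\end{equation}
Lateral providers supply $1$ at price $1$, and remote providers supply $3$ at price $3$. A lateral provider who expands now pushes against an upper limit. The multipliers of all the upper limits can shift onto its lateral, so its price impact does not shrink as $m$ grows.

\section{Conclusion}
In the linearized model, with single-inverter providers and costs of bounded curvature, the worst-case loss from self-declared costs follows a two-thirds power law in the size of an inverter. Size is measured with the distance to the substation when one side of the voltage range binds. Under the hypotheses of Theorem~\ref{thm:two}, it is measured with the total line length when both sides bind. Providers that own many inverters, and the nonlinear power flow model, remain open.

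\appendix
\subsection{Proof of Lemma~\ref{lem:test}}
Let $\Phi(\vv{y})=\sum_{j\ne i}g_j(y_j)+\frac d2\vv{y}^TX\vv{y}$. By (O2), $\vv{\pi}+dX\vv{q}=X\vv{\lambda}$. If $\vv{y}$ meets the capacity limits at all $j\ne i$, then (O1) and convexity give
\begin{equation}\label{eq:sub}
\Phi(\vv{y})-\Phi(\vv{q})\ge\vv{\lambda}^T\big(\vv{v}(\vv{y})-\vv{v}(\vv{q})\big)-\pi_i(y_i-q_i).
\end{equation}
By (O3), the first term on the right is nonnegative whenever $\vv{v}(\vv{y})$ is within the limits. The same facts hold for the primed triple.

Apply \eqref{eq:sub} with $\vv{y}=\vv{q}'$, apply its primed version with $\vv{y}=\vv{q}+\vv{h}$, and add. This gives
\[
\Phi(\vv{q}+\vv{h})-\Phi(\vv{q})\ge A-\pi_i'(q_i+h_i-q_i')-\pi_i(q_i'-q_i),
\]
where $A=(\vv{\lambda}')^T(\vv{v}(\vv{q}+\vv{h})-\vv{v}(\vv{q}'))$. Apart from $i$, only marginal providers move, so smoothness gives
\[
\Phi(\vv{q}+\vv{h})-\Phi(\vv{q})\le\vv{\lambda}^TX\vv{h}-\pi_ih_i+\frac12\sum_{j\ne i}l_jh_j^2+\frac d2\vv{h}^TX\vv{h}.
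\]
Since $\vv{v}(\vv{q})$ is within the limits, $A\ge(\vv{\lambda}')^TX\vv{h}$. If $\vv{v}(\vv{q}+\vv{h})$ is within the limits, then also $A\ge0$. Combining the two displays proves both claims.\hfill$\Box$

\subsection{Proof of Lemma~\ref{lem:regret}}
\noindent\textbf{Proof of (a).} By the definition of $s_i$, we have $f_i(y_i)\ge f_i(q_i)+\pi_i(y_i-q_i)-R_i$. Sum over $i$, add the tangent inequality for the loss term, and use $\vv{\pi}+dX\vv{q}=X\vv{\lambda}$.

\noindent\textbf{Proof of (b).} Let $(q_i',\pi_i')$ be the output and price of provider $i$ after it switches to $f_i$. By (O1), it then earns at least $\pi_i's_i-f_i(s_i)$. Hence $\gamma_i\ge R_i-s_iz_i$, and it suffices to show $s_iz_i\le0$ for $i\notin\mathcal H$.

If $s_i=q_i$, the old outcome is still an outcome, and $z_i=0$ by our convention. Otherwise, note that $s_i$ and $q_i$ are each zero or of the sign of $\pi_i$. By symmetry we may assume $0\le s_i<q_i$. If $z_i>0$, then $q_i'\le s_i<q_i$, which contradicts \eqref{eq:mono}.

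\noindent\textbf{Proof of (c).} The first claim follows from the strong concavity of $\pi_iy-f_i(y)$. Let $i\in\mathcal H$, and assume by symmetry that $s_i>0$. Then $\pi_i\ge f_i'(s_i)\ge\mu_is_i>0$. Since $g_i'(0)=0$, we get $0<q_i<s_i\le\barq_i$. Therefore $\pi_i=g_i'(q_i)\le l_iq_i$.\hfill$\Box$

\subsection{Proof of Theorem~\ref{thm:one}}
\noindent\textbf{Step 1: signs.} By \eqref{eq:head}, $\vv{\lambda}\ge0$. Let $\Lambda=\vv{1}^T\vv{\lambda}$. By (O1), $\vv{q}=B\vv{\pi}$ for some diagonal $B\ge0$. Then (O2) reads $(Y+dB)\vv{\pi}=\vv{\lambda}$, so Proposition~\ref{prop:max} gives $\vv{\pi}\ge0$. Hence all $q_i$ and $s_i$ are nonnegative. Moreover,
\begin{equation}\label{eq:totals}
d\,\vv{1}^T\vv{q}=\Lambda-(Y\vv{1})^T\vv{\pi}\le\Lambda,\qquad
\vv{\pi}^T\vv{q}\le\vv{\lambda}^TX\vv{q}=\sum_j\lambda_j(\uv_j-v_j^{par})\le D\Lambda .
\end{equation}
By Lemma~\ref{lem:regret}(c), every $j\in\mathcal H$ satisfies
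\begin{equation}\label{eq:comp}
s_j\le\kappa q_j,\qquad l_js_j\le\kappa\pi_j,\qquad \pi_j^2/\mu_j\le\kappa\pi_jq_j .
\end{equation}

\noindent\textbf{Step 2: the redispatch.} Let $b=\eps^{2/3}D^{1/3}$ and $\tau=3\kappa b$. Since $D\ge\eps$, we have $\tau\ge3\kappa\eps$. Let $\sigma_j=s_j$ for $j\in\mathcal H$ and $\sigma_j=0$ otherwise. Set $M=\operatorname{diag}(\vv{\sigma})/\tau$ and $G=(Y+M)^{-1}$. The matrix $G$ is symmetric, and Proposition~\ref{prop:max} gives
\begin{equation}\label{eq:G}
0\le s_i[G]_{ij}\le\eps,\qquad G\vv{\sigma}\le\tau\vv{1}.
\end{equation}
Fix $i\in\mathcal H$, and define
\[
\vv{u}=3\Delta_iG\vv{e}_i,\qquad \vv{h}=Y\vv{u}=3\Delta_i\vv{e}_i-M\vv{u}.
\]
Since $\Delta_i\le s_i$, we have $0\le\vv{u}\le3\eps\vv{1}$. By \eqref{eq:head}, $\vv{v}(\vv{q}+\vv{h})=\vv{v}(\vv{q})+\vv{u}$ is within the limits. For $j\ne i$, $h_j=0$ unless $j\in\mathcal H$. In that case $j$ is marginal and
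\[
0\le-h_j\le3\eps s_j/\tau\le s_j/\kappa\le q_j .
\]
Finally, $h_i=3\Delta_i(1-s_i[G]_{ii}/\tau)\ge2\Delta_i$.

\noindent\textbf{Step 3: one provider.} Suppose $z_i>0$. We apply \eqref{eq:left} and the second form of Lemma~\ref{lem:test}. Since $\vv{h}^TX\vv{h}=\vv{u}^TY\vv{u}\le\vv{u}^T(Y+M)\vv{u}=9\Delta_i^2[G]_{ii}$, we obtain
\[
z_i\Delta_i\le3\Delta_i[G\vv{\lambda}]_i+\frac{9\Delta_i^2}{2\tau^2}\sum_{j\in\mathcal H}l_js_j^2[G]_{ij}^2+\frac{9d}{2}\Delta_i^2[G]_{ii}.
\]
Multiply by $s_i/\Delta_i$ and use \eqref{eq:comp} and \eqref{eq:G}. With $a=9\kappa\eps/(2\tau)$, this gives
\begin{equation}\label{eq:single}
s_iz_i\le3s_i[G\vv{\lambda}]_i+a\Delta_i[GM\vv{\pi}]_i+\tfrac92d\eps\Delta_i .
\end{equation}
The right side is nonnegative, so \eqref{eq:single} also holds when $z_i\le0$. By (O2),
\[
GM\vv{\pi}=\vv{\pi}-GY\vv{\pi}=\vv{\pi}-G\vv{\lambda}+dG\vv{q}\le\vv{\pi}+dG\vv{q}.
\]

\noindent\textbf{Step 4: summation.} Sum \eqref{eq:single} over $\mathcal H$, using $\Delta_i\le s_i\le\kappa q_i$. Then \eqref{eq:G} and \eqref{eq:totals} give
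\begin{align*}
\sum_{i\in\mathcal H}s_iz_i
&\le3\vv{\sigma}^TG\vv{\lambda}+ad\,\vv{\sigma}^TG\vv{q}+\tfrac92\kappa\eps d\,\vv{1}^T\vv{q}+a\sum_{i\in\mathcal H}\Delta_i\pi_i\\
&\le(3\tau+9\kappa\eps)\Lambda+a\sum_{i\in\mathcal H}\Delta_i\pi_i .
\end{align*}
For $i\in\mathcal H$, Lemma~\ref{lem:regret}(c) and \eqref{eq:comp} yield
\[
a\Delta_i\pi_i\le\frac{\mu_i\Delta_i^2}{4}+\frac{a^2\pi_i^2}{\mu_i}\le\frac{R_i}{2}+a^2\kappa\pi_iq_i .
\]
Since $9\kappa\eps\le3\tau$, Lemma~\ref{lem:regret}(b) and \eqref{eq:totals} give $R\le\Gamma+6\tau\Lambda+R/2+a^2\kappa D\Lambda$. Substituting $a=3\eps/(2b)$ and $\eps^2D=b^3$, we find
\[
R\le2\Gamma+\big(36+\tfrac92\big)\kappa b\Lambda\le2\Gamma+\delta\Lambda .
\]
If $J^*(\delta)$ is finite, let $\vv{y}$ attain it. By (O3), $\vv{\lambda}^T(\vv{v}(\vv{y})-\vv{v}(\vv{q}))\ge\delta\Lambda$. Lemma~\ref{lem:regret}(a) now gives $J^*(\delta)\ge J(\vv{q})-2\Gamma$.\hfill$\Box$

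\subsection{Proof of Theorem~\ref{thm:two}}
Let $\vv{y}$ have margin $\delta_0$. Every outcome of any permitted bids satisfies
\[
F\ge\sum_j\big(g_j(y_j)-g_j(q_j)\big)\ge\vv{\pi}^T(\vv{y}-\vv{q})=\vv{\lambda}^T\big(\vv{v}(\vv{y})-\vv{v}(\vv{q})\big)\ge\delta_0\|\vv{\lambda}\|_1 .
\]
With $\bar\Lambda=F/\delta_0$, the first term on the right of \eqref{eq:test} is therefore at most $2\bar\Lambda\|X\vv{h}\|_\infty$.

Let $c=\max_ic_i$ and $K=2\kappa(\delta_0/E)^{1/3}\ge2\kappa$. List the providers of $\mathcal H^+=\{i\in\mathcal H:s_i>0\}$ in depth-first order. Cut the list into consecutive blocks, closing a block as soon as its sum of $s_i$ reaches $(K+1)c$. Every block has sum at most $(K+2)c$, and at most one block is left unclosed. A depth-first tour has length $2L$, so the diameters of the blocks, measured along the tree, add up to at most $2L$.

Let $i$ belong to a closed block $\mathcal B$ of diameter $\rho$, and let $S=\sum_{j\in\mathcal B\setminus\{i\}}s_j\ge Kc$. Take $h_i=2\Delta_i$, take $h_j=-2\Delta_is_j/S$ for the other $j\in\mathcal B$, and take $h_j=0$ elsewhere. For these other $j$ we have $|h_j|\le2s_j/K\le s_j/\kappa\le q_j$, so Lemma~\ref{lem:test} applies. Columns $i$ and $j$ of $X$ differ entrywise by at most the distance from $i$ to $j$, and hence $\|X\vv{h}\|_\infty\le2\Delta_i\rho$. Since $l_js_j\le\bar p$, we also have $\frac12\sum_{j\ne i}l_jh_j^2\le2\bar p\Delta_i^2/(Kc)$. By \eqref{eq:left},
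\[
s_iz_i\le4\bar\Lambda\rho\,s_i+2\bar p\Delta_i/K .
\]
For $i$ in the unclosed block, the choice $\vv{h}=2\Delta_i\vv{e}_i$ gives $s_iz_i\le4\bar\Lambda Ls_i$. Both bounds are trivial when $z_i\le0$.

The providers in $\mathcal H\setminus\mathcal H^+$ are treated in the same way with signs reversed. Summing over both sets,
\[
\sum_{i\in\mathcal H}s_iz_i\le24(K+2)\bar\Lambda E+\frac{2\bar p}{K}\sum_{i\in\mathcal H}\Delta_i .
\]
Since $\mu_i\ge\bar p/(\kappa c_i)$,
\[
\frac{2\bar p\Delta_i}{K}\le\frac{\mu_i\Delta_i^2}{4}+\frac{4\bar p^2}{K^2\mu_i}\le\frac{R_i}{2}+\frac{4\kappa\bar pc_i}{K^2}.
\]
Using $K+2\le2K$ in Lemma~\ref{lem:regret}(b), we conclude that
\[
R\le2\Gamma+96K\frac{E}{\delta_0}F+\frac{16\kappa}{K^2}F\le2\Gamma+196\,\kappa\,(E/\delta_0)^{2/3}F .
\]
Lemma~\ref{lem:regret}(a) and (O3) give $J(\vv{q})\le J^*+R$, which completes the proof.\hfill$\Box$

\subsection{Proof of Theorem~\ref{thm:lower}}
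We use the feeders of Section~\ref{sec:case}. The multipliers at the hub and the leaves are always zero. By (O2), each provider therefore receives the price of its group's bus.

\noindent\textbf{A test for equilibrium.} Fix a provider $i$ on lateral $1$, which may be of either size, and let $p(y)=1-\beta(y-1)$. If $i$ supplies $y$ and each of its peers supplies $p(y)$, then $Q_1=n_1$. Suppose that some other bid gives $i$ the output $y$ at the price $\pi'$. If $y<1$, then $\pi'\ge1$ by \eqref{eq:mono}, so $y>0$ in all cases. We will show that
\begin{equation}\label{eq:demand}
\pi'\le\max\{p(y),\,1-k^{-2}\}.
\end{equation}
Given \eqref{eq:demand}, the earnings of $i$ are at most the larger of
\[
yp(y)-\frac{1-\beta}{2}y^2=(1+\beta)\Big(y-\frac{y^2}{2}\Big)
\qquad\text{and}\qquad\frac{(1-k^{-2})^2}{2(1-\beta)} .
\]
Since $\beta\le1/k$, both are at most $(1+\beta)/2$, which is what $i$ earns without deviating.

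\noindent\textbf{A cheaper dispatch.} Pair each large lateral with a small one, and move $1/3$ of a unit of output from the large group to the small group, evenly within each group. The true cost of a pair changes by at most
\[
-\frac13\Big(\frac1k-\frac1{2k}\Big)+\frac1{18}\Big(\frac1{k+1}+\frac1{2k+1}\Big)\le-\frac1{12k}.
\]
This \emph{transfer} leaves $Q$ unchanged and saves at least $m/(24k)$. It violates the voltage limits slightly, which we repair below.

\noindent\textbf{Proof of (a).} In the first feeder, let $i$ supply $y$, let its peers supply $p=p(y)$ at price $p$, and let all others supply $1$ at price $1$. All limits \eqref{eq:feedA} are then tight. By (O2), the hub price is $p_h=(p+m-1)/(m+1)$, and the multiplier of each lateral is its price minus $p_h$. These multipliers are nonnegative when $1-k^{-2}\le p\le2$, so we have an $i$-outcome for each such $p$. The case $y=1$ is the stated outcome, and its prices are unique because every provider is interior.

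These $i$-outcomes cover all outputs from $0$ up to the point where $p(y)=1-k^{-2}$. Applying \eqref{eq:mono} to those with output below that of the deviation, and passing to the limit, gives \eqref{eq:demand}. The bids thus form a Nash equilibrium.

After the transfer, each limit \eqref{eq:feedA} is missed by at most $1/3$. For $0\le\delta\le k/100$, add $(1/3+\delta)/N$ to every output. The outputs stay below $2$, so this costs at most $2/3+2\delta$. Since $k\ge32$,
\[
J^*(\delta)\le J(\vv{q})-\frac{k}{24}+\frac23+2\delta\le J(\vv{q})-\frac{k}{48}+2\delta .
\]
Hence $J(\vv{q})>J^*(k/100)$. As $J^*\le N/2\le k^3$, we also have $J(\vv{q})\ge\big(1+1/(48k^2)\big)J^*$. Here $\eps=6$ and $D=N+2k+1\in[k^3,2k^3]$, and \eqref{eq:head} holds by the choice of the unlisted limits. Letting $k\to\infty$ proves (a).

\noindent\textbf{Proof of (b) and (c).} In the second feeder, let $p_0$ be the remote price and $p_j$ the lateral prices. By (O2), the hub price is
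\[
p_h=\frac{rp_0+\sum_{j=1}^mp_j}{m+2r}.
\]
The multipliers have the signs required by \eqref{eq:feedB} exactly when $p_j\le p_h\le p_0$ for all $j\ge1$.

First let $p_0=3$ and $p_1=p(y)$, with all other $p_j=1$. Then $p_h-1=(r+p_1-1)/(m+2r)$, so we have an $i$-outcome whenever $1-k^{-2}\le p(y)\le1$. As before, this verifies the stated outcome and gives \eqref{eq:demand} for $y>1$.

Now let $0<y\le1$, and suppose that $\pi'>p(y)\ge1$. Then $Q_1>n_1$, so \eqref{eq:feedB} forces $Q<4N$ and $Q_0>3N$. Consider another lateral $j$. If its limit is tight, then $Q<4N$ gives $Q_j>n_j$. If not, its price is $p_h\ge\pi'>1$, and again $Q_j>n_j$. Adding up gives $Q>4N$, a contradiction. Hence \eqref{eq:demand} holds for all $y$.

Next consider a remote provider, for which $\beta=1/(N-1)$. For $|y|\le5$, let it supply $y$ and let its peers supply $p_0=3-\beta(y-3)\in[2,4]$. With all $p_j=1$, we have $1\le p_h\le p_0$, so this is an $i$-outcome for that provider. By \eqref{eq:mono}, any deviation has $y>0$ and earns at most $(1+\beta)(3y-y^2/2)$. This is maximized at $y=3$, so the bids form a Nash equilibrium.

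After the transfer, the small laterals exceed their limits by $r/3$. Raise $Q_0$ by $r/3$ and lower the total lateral output by $2r/3$, evenly in each case. This restores \eqref{eq:feedB} at a cost of at most $5r/3$. Since $F=25N\le50mk$,
\[
J(\vv{q})-J^*\ge\frac{m}{24k}-\frac{5}{3k^2}\ge\frac{m}{48k}\ge\frac{F}{2400k^2}.
\]
The dispatch with lateral outputs $-2$ and remote outputs $5$ has margin $\delta_0=N\ge mk$, and $D=7N$. Moreover, $L=3+m/k^2\le4m/k^2$ and $\eps\le15$. Therefore
\[
E/\delta_0\le20/k^3\le1,\qquad \eps/\delta_0\le15/(mk).
\]
Letting $k\to\infty$ with $m=k^2$ proves (b). Fixing $k=32$ and letting $m\to\infty$ proves (c).\hfill$\Box$

\end{document}
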